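\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\pf}{\noindent\textbf{Proof:}\ \ }
\newcommand{\rmk}{\medskip\noindent\textbf{Remark:}\ \ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Sparse Recovery by $\ell_1$ Maximization:\\ The Sharp Threshold for Compressed Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Compressed Counting measures a nonnegative $K$-sparse signal of length $N$ with a maximally-skewed $\alpha$-stable design, $0<\alpha<1$. The entries have infinite mean, which puts the design outside the Donoho--Tanner theory. We show that it nevertheless has a sharp phase transition, for the linear program that {\em maximizes} the $\ell_1$ norm.\\

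\noindent When $K$ is a power of $N$, exact recovery from the dense design begins at $M=\alpha^{-\alpha/(1-\alpha)}K\log(N/K)$ measurements. This is below the Gaussian threshold for all $\alpha<1/2$. On the same design, $\ell_1$ minimization fails at every constant multiple of $K\log N$. We also find the threshold for a general class of nonnegative i.i.d.\ designs, dense or very sparse, with no moment assumption. Everywhere above the threshold, recovery is stable under noise and approximate sparsity.\\

\noindent Finally, we optimize over {\em all} nonnegative i.i.d.\ designs. At density $\gamma$, the best possible threshold for this decoder is the larger of $\frac{K}{1-e^{-\gamma K}}\log(N/K)$ and $\frac1\gamma\log N$. Compressed Counting attains it as $\alpha\to0$.
\end{abstract}

\section{Introduction}

Li, Zhang and Zhang~\cite{CCCS,VSCC} proposed to acquire a nonnegative signal $x\in\mathbb R^N$ through
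\begin{align}
y_j=\sum_{i=1}^N x_ia_{ij},\qquad a_{ij}=s_{ij}r_{ij},\qquad j=1,\dots,M,
\end{align}
with independent positive $\alpha$-stable weights $s_{ij}$ and Bernoulli($\gamma$) variables $r_{ij}$. We call this the {\em Compressed Counting (CC) design}. We write $y=Ax$ and call $a_i=(a_{ij})_{j\le M}$ the $i$-th column. Their decoder is the minimum estimator $\min_j y_j/a_{ij}$, taken over $a_{ij}>0$, as in the Count-Min sketch~\cite{CM}. The leading factor of its sample complexity is $K/(1-e^{-\gamma K})$ as $\alpha\to0$, and at worst $eK$ when $\gamma=1/K$~\cite{VSCC}.

As those authors point out, a very small $\alpha$ is numerically awkward. At a fixed $\alpha$, however, the minimum estimator is exact only if some measurement is free of interference. For the dense design, its sample complexity grows like $\epsilon^{-\alpha}$ as the precision $\epsilon$ goes to zero~\cite{CCCS}. This leaves two questions. How many measurements does exact, stable and efficient recovery take at a fixed $\alpha$? And could some other distribution do better?\\

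The minimum estimator is the largest value of the single coordinate $z_i$ on the set $\{z\ge0: Az\le y\}$. We make the coordinates compete for the measurements, by maximizing their sum:
\begin{align}\label{LP}
\text{maximize }\ \|z\|_1\qquad\text{subject to}\quad z\ge0,\quad Az\le y.
\end{align}
This is a packing linear program. It has no tuning parameter and does not use $K$ or $\alpha$. Throughout the paper, $S$ is a fixed set of $K$ coordinates, unknown to the decoder, and
\begin{align}\label{regime}
K=N^{\theta+o(1)},\qquad M=(\nu+o(1))K\log N,\qquad 0<\theta<1,\quad 0<\nu<\infty .
\end{align}
We write ``whp'' for ``with probability tending to one as $N\to\infty$.''\\

\noindent\textbf{Main Result 1}: Suppose the entries are nonnegative and i.i.d., and the sum of $K$ of them has a limit law $Y$, in the sense of condition (D) below. Then (\ref{LP}) passes from failure to exact recovery at
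\begin{align}
M=\max\left\{\frac{K\log(N/K)}{I},\ \frac{\log N}{\gamma}\right\},\qquad I=\E\psi^*(Y).
\end{align}
Here $\gamma=\Pr(a_{ij}>0)$, and $\psi^*$ is the Chernoff exponent of the lower tail of $Y$. For the CC design with $\gamma K\to\infty$, in particular for $\gamma=1$, the threshold is
\begin{align}
M=\alpha^{-\alpha/(1-\alpha)}\,K\log(N/K).
\end{align}
The constant increases from $1$ to $e$ with $\alpha$, and equals the Gaussian constant $2$ at $\alpha=1/2$. For the CC design, imposing $Az=y$ does not improve on the constant $1/I$. Minimizing the $\ell_1$ norm instead fails for every $\nu$ once $\gamma K\to\infty$.\\

\noindent\textbf{Main Result 2}: Stability costs nothing in the leading constant. Take the CC design above its threshold and any fixed $x\ge0$, sparse or not. Then whp every solution $\hat x$ of (\ref{LP}) satisfies
\begin{align}\label{instance}
\|\hat x-x\|_1\le C\,K^{1-1/\alpha}\Big(\sum_{i\notin S}x_i^\alpha\Big)^{1/\alpha}.
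\end{align}
The bound extends to noisy measurements and approximate solutions. For very sparse designs, this gives a nearly linear-time decoder.\\

\noindent\textbf{Main Result 3}: Over all i.i.d.\ designs on $[0,\infty)$ with density $\gamma$, whose law may depend on $N$ in any way, the best threshold for (\ref{LP}) is
\begin{align}
M=\max\left\{\frac{K\log(N/K)}{1-e^{-\gamma K}},\ \frac{\log N}{\gamma}\right\}.
\end{align}
The factor $1/(1-e^{-\gamma K})$ appeared in~\cite{VSCC} as an upper bound for one design. It turns out to be a barrier for all of them.\\

Sharp thresholds for nonnegative $\ell_1$ minimization go back to Donoho and Tanner~\cite{DT}, whose Gaussian threshold is $2K\log(N/K)$ under strong undersampling. The universality theorems~\cite{BLM,OT} require moment bounds, and Lecu\'e and Mendelson~\cite{LM} showed that heavy tails can defeat basis pursuit. For sparse matrices, expansion gives the right order of $M$, without a matching constant~\cite{BGIKS,KDXH}. It is observed in~\cite{KDXH} that the objective is irrelevant when all columns have the same sum. For the CC design the objective is decisive.

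The closest earlier result is Kaibel's threshold for a {\em fixed} number of uniformly random $0/1$ points to span a face~\cite{Kaibel}. It rests on the large-deviation method of Dyer, F\"uredi and McDiarmid~\cite{DFM}; see also~\cite{Pafis}. We take from these papers the idea of evaluating a Cram\'er transform at the barycenter of the support columns, and from~\cite{BGIKS} the use of expansion on small sets. The arguments of~\cite{DFM,Kaibel} lose factors polynomial in the dimension, which in the regime (\ref{regime}) would change the constant. Lemmas~\ref{lem_cert}--\ref{lem_hull} avoid this loss, and apply to entries with no moments.

\section{Analysis}

Let $L=M/K$ and $Y_N=a_{11}+\dots+a_{K1}$. Rescaling the design does not affect (\ref{LP}). Except in Theorem~\ref{thm_best}, we assume that the entries are i.i.d.\ and nonnegative, and are scaled so that the following holds.

\medskip\noindent\textbf{(D)}\ \ {\em $Y_N$ converges in law to a variable $Y$ with $\Pr(Y>0)>0$ and $\Pr(Y<\epsilon)>0$ for all $\epsilon>0$. Moreover, $\Pr(Y_N=0)\to\Pr(Y=0)$.}\medskip

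Write $\Pr(Y=0)=e^{-\lambda}$, so that $\gamma K\to\lambda\in(0,\infty]$. When $\lambda=\infty$, both $1/\lambda$ and $\lambda e^{-\lambda}$ mean $0$. Condition (D) covers the CC design for every $\lambda$. It also covers dense Pareto entries of index below one, and very sparse designs ($\lambda<\infty$) with any fixed law of positive weights.

Define
\begin{align}
\psi(t)=-\log\E e^{-tY},\qquad \psi^*(y)=\sup_{t\ge0}\{\psi(t)-ty\},\qquad I=\E\psi^*(Y).
\end{align}
The function $\psi$ is increasing and strictly concave, and $\psi(\infty)=\psi^*(0)=\lambda$. Since $\psi(t)\le t\epsilon-\log\Pr(Y<\epsilon)$, we have $\psi(t)/t\to0$ as $t\to\infty$. Thus for $y>0$ the supremum is attained at a unique point $t^*(y)$. This point is continuous and nonincreasing in $y$, and tends to infinity as $y\to0$. Finally, if $a$ denotes one entry,
\begin{align}
\psi_N(t):=K\left(1-\E e^{-ta}\right)\longrightarrow\psi(t)\qquad\text{uniformly on bounded intervals.}
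\end{align}

By Chernoff's bound, $\psi^*(y)\le-\log\Pr(Y\le y)$. Hence $\psi^*(Y)$ is stochastically at most $\min(W,\lambda)$, where $W\sim\exp(1)$. Also $\psi^*$ is positive near zero. Therefore $I>0$ and
\begin{align}\label{Ibounds}
\lambda e^{-\lambda}\le I\le 1-e^{-\lambda}.
\end{align}

\subsection{Sample Complexity}

We say that (\ref{LP}) {\em succeeds} if every $x\ge0$ supported in $S$ is its unique solution for $y=Ax$. We say that it {\em fails} if no $x\ge0$ with support equal to $S$ is its unique solution.

\begin{theorem}\label{thm_main}
Assume (D), and let
\begin{align}
\nu^*=\max\left\{\frac{1-\theta}{I},\ \frac1\lambda\right\}.
\end{align}
If $\nu>\nu^*$, then (\ref{LP}) succeeds whp. If $\nu<\nu^*$, then it fails whp.
\end{theorem}
\pf Success is the case $\sigma=0$, $\zeta=0$ of Theorem~\ref{thm_stable}. For failure, see Appendix~\ref{app_lower}.\done

\subsection{Error Bound}

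We now allow a tail and noise. Fix the values $x_i\ge0$ for $i\notin S$, and put $G_j=\sum_{i\notin S}x_ia_{ij}$. Let $\sigma=\sigma_N\ge0$ bound the typical size of $G_j$, meaning that
\begin{align}\label{tight}
\lim_{H\to\infty}\limsup_{N\to\infty}\Pr(G_1>H\sigma)=0 .
\end{align}

\begin{theorem}\label{thm_stable}
Assume (D), (\ref{tight}) and $\nu>\nu^*$. There is a constant $C$, independent of $N$, such that whp the following holds. For all nonnegative values of $x$ on $S$, all $\zeta\in[0,\infty)^M$, and all $z\ge0$ with $Az\le Ax+\zeta$,
\begin{align}\label{error}
\|z-x\|_1\le C\left[\left(\|x\|_1-\|z\|_1\right)_++K\sigma+\|\zeta\|_1/L\right].
\end{align}
\end{theorem}

\rmk The signal is feasible for $y=Ax+\zeta$, so the first term vanishes at a solution of (\ref{LP}). Noise of either sign is handled by adding a known bound on its size to each $y_j$. For a feasible point whose value is within a factor $1-\epsilon$ of the optimum, the first term is at most $\epsilon\|x\|_1$. Packing solvers find such a point in $Z\,\mathrm{polylog}(Z)/\epsilon^2$ arithmetic operations, where $Z$ is the number of nonzero entries, whatever their magnitudes~\cite{Young}. When $\lambda<\infty$, we have $Z=O(N\log N)$ whp.\\

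The proof uses three lemmas. Let $\Gamma_\delta(i)=\{j:a_{ij}>\delta\}$ and $\Gamma_\delta(V)=\bigcup_{i\in V}\Gamma_\delta(i)$. The first lemma says that the small entries of a column add up to little, and that the large entries form an expander.

\begin{lemma}\label{lem_reg}
Fix $\xi>0$. For every sufficiently small $\delta>0$, there are $C,\kappa>0$ such that whp:
\begin{enumerate}
\item[(a)] $\sum_j a_{ij}1\{a_{ij}\le\delta\}\le\xi L$ for every $i$;
\item[(b)] $|\Gamma_\delta(i)|\le CL$ for every $i$;
\item[(c)] $\sum_{i\in V}|\Gamma_\delta(i)|-|\Gamma_\delta(V)|\le\xi L|V|$ whenever $|V|\le\kappa K$.
\end{enumerate}
\end{lemma}
\pf See Appendix~\ref{app_reg}.\done

The second lemma separates any part of the support from almost all other columns. Allowing $\kappa K$ exceptions is what replaces $\log N$ by $\log(N/K)$.

\begin{lemma}\label{lem_cert}
Suppose $\nu I>1-\theta$. There are constants $\tau>\epsilon>0$ and $B$ such that, for every $\kappa>0$, there is a $\rho>0$ for which whp the following holds. For every $T\subseteq S$ and every set $R$ of at most $\rho M$ measurements, some $w\in[0,B]^M$ vanishes on $R$ and satisfies
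\begin{align}\label{certT}
\langle w,a_k\rangle&\le(\tau-\epsilon)L\qquad\text{for all }k\in T,\\ \label{certout}
\langle w,a_i\rangle&\ge(\tau+\epsilon)L\qquad\text{for all but at most $\kappa K$ indices }i\notin T.
\end{align}
\end{lemma}
\pf See Appendix~\ref{app_cert}.\done

The third lemma shows that the exceptions cannot absorb much mass. It is a version of the minimum estimator for sets of coordinates. For $x,\zeta,z$ as in Theorem~\ref{thm_stable}, split $h=z-x$ into its positive and negative parts, $h=h^+-h^-$. Let $u$ be the restriction of $h^-$ to $S$, and let $\Delta=K\sigma+\|\zeta\|_1/L$.

\begin{lemma}\label{lem_small}
Suppose $\nu\lambda>1$. For every $\eta>0$ there are $\kappa,C>0$ such that whp, for all such $x,\zeta,z$ and all sets $\mathcal E$ of at most $\kappa K$ coordinates,
\begin{align}
\sum_{i\in\mathcal E}h_i^+\le\eta\|u\|_1+C\Delta .
\end{align}
\end{lemma}
\pf See Appendix~\ref{app_small}.\done

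\noindent\textbf{Proof of Theorem~\ref{thm_stable}:}\ \ Take $\tau,\epsilon,B$ from Lemma~\ref{lem_cert}. Apply Lemma~\ref{lem_small} with $\eta=\epsilon/(2\tau+2\epsilon)$ to get $\kappa$, and then Lemma~\ref{lem_cert} to get $\rho$. By (\ref{tight}) and the independence of the $G_j$, there is a constant $H$ such that whp the set $R=\{j:G_j>H\sigma\}$ has at most $\rho M$ elements.

Let $T$ be the support of $u$. Let $w$ correspond to $T$ and $R$, and let $\mathcal E$ be the set of exceptions in (\ref{certout}). Since $h^-\le x$, we have $Ah^+\le Au+G+\zeta$. Take the inner product with $w/L$. As $h^+$ vanishes on $T$,
\begin{align}\notag
(\tau+\epsilon)\Big(\|h^+\|_1-\sum_{i\in\mathcal E}h_i^+\Big)\le(\tau-\epsilon)\|u\|_1+B\left(HK\sigma+\|\zeta\|_1/L\right).
\end{align}
By Lemma~\ref{lem_small} and $\|u\|_1\le\|h^-\|_1$, it follows that $(\tau+\epsilon)\|h^+\|_1\le(\tau-\epsilon/2)\|h^-\|_1+C'\Delta$. Therefore
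\begin{align}\notag
\frac\epsilon2\|h\|_1\le\tau\left(\|h^-\|_1-\|h^+\|_1\right)+C'\Delta=\tau\left(\|x\|_1-\|z\|_1\right)+C'\Delta,
\end{align}
which gives (\ref{error}).\done

\subsection{Best-Case Sample Complexity}

To prove failure, we imitate the average of the support columns by a convex combination of the other columns. The next lemma says that the mean of a reweighted column law lies in the convex hull of the sample, provided that the reweighting leaves an effective sample size polynomially larger than $K$. All integrals are over $(0,1)$.

\begin{lemma}\label{lem_hull}
Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)^M$, with $n\ge N/2$. For each $j\le M$, let $\phi_j$ be a probability density on $(0,1)$. Let $g_j$ be a function with mean $b_j$ and finite variance $\sigma_j^2$ under $\phi_j$. Suppose that, for some fixed $\beta,\epsilon>0$ and uniformly in $j$,
\begin{enumerate}
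\item[(i)] $\sup\phi_j\le N^{o(1)}$;
\item[(ii)] $\sum_j\log\int\phi_j^{1+\beta}\le\beta(1-\theta-\epsilon)\log N$;
\item[(iii)] $\int|g_j-b_j|^q\phi_j\le N^{o(1)}K^{q/2-1}\sigma_j^q$ for every fixed integer $q\ge2$.
\end{enumerate}
Then whp $(b_j)_{j\le M}$ lies in the convex hull of the $n$ vectors $(g_j(U_{ij}))_{j\le M}$.
\end{lemma}
\pf See Appendix~\ref{app_hull}.\done

The lemma places conditions only on the reweighted law, which we are free to choose. For this reason it applies to arbitrary designs.

\begin{theorem}\label{thm_best}
Let $0<\lambda\le\infty$ and
\begin{align}
\nu_{best}=\max\left\{\frac{1-\theta}{1-e^{-\lambda}},\ \frac1\lambda\right\}.
\end{align}
If $\nu<\nu_{best}$, then (\ref{LP}) fails whp for every sequence of nonnegative i.i.d.\ designs with $\limsup K\,\Pr(a>0)\le\lambda$. Condition (D) is not required. If $\nu>\nu_{best}$, then (\ref{LP}) succeeds whp for the CC design with $\gamma K\to\lambda$ and any sufficiently small fixed $\alpha$.
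\end{theorem}
\pf For failure, see Appendix~\ref{app_lower}. Success follows from Theorem~\ref{thm_main} and Lemma~\ref{lem_const}(b) below.\done

\section{Complexity Analysis for the Compressed Counting Design}

Normalize the weights so that $\E e^{-ts}=e^{-t^\alpha}$, and put $a_{ij}=(\gamma K)^{-1/\alpha}s_{ij}r_{ij}$. By Jensen's inequality,
\begin{align}\label{laplace}
\E e^{-ta}=1-\gamma+\gamma e^{-t^\alpha/(\gamma K)}\ge e^{-t^\alpha/K}.
\end{align}
If $\gamma K\to\lambda\in(0,\infty]$, then (D) holds with $\psi(t)=\lambda(1-e^{-t^\alpha/\lambda})$, which means $t^\alpha$ when $\lambda=\infty$. We denote the corresponding rate $I$ by $I(\alpha,\lambda)$.

For a general signal, put $\sigma=(\sum_{i\notin S}x_i^\alpha/K)^{1/\alpha}$. Then (\ref{laplace}) gives $\E e^{-tG_1}\ge e^{-(\sigma t)^\alpha}$. Taking $t=1/(H\sigma)$ when $\sigma>0$ shows that $\Pr(G_1>H\sigma)\le2H^{-\alpha}$. Thus (\ref{instance}) follows from Theorem~\ref{thm_stable}.

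\subsection{Sample Complexity for General $0<\alpha<1$}

\begin{lemma}\label{lem_const}\
\begin{enumerate}
\item[(a)] $I(\alpha,\infty)=\alpha^{\alpha/(1-\alpha)}$, and $I(\alpha,\lambda)\to I(\alpha,\infty)$ as $\lambda\to\infty$.
\item[(b)] For $0<\lambda\le\infty$, $I(\alpha,\lambda)\to1-e^{-\lambda}$ as $\alpha\to0+$.
\item[(c)] For $0<\lambda\le1$, $I(\alpha,\lambda)\to\lambda e^{-\lambda}$ as $\alpha\to1-$.
\end{enumerate}
\end{lemma}
\pf See Appendix~\ref{app_const}.\done

For the dense design, the constant in front of $K\log(N/K)$ is as follows.
\begin{center}
\begin{tabular}{c|ccccccc}
$\alpha$ & $0+$ & $0.05$ & $0.1$ & $0.25$ & $0.5$ & $0.75$ & $1-$\\\hline
$1/I(\alpha,\infty)$ & $1$ & $1.17$ & $1.29$ & $1.59$ & $2$ & $2.37$ & $e$
\end{tabular}
\end{center}

\rmk By part (a), designs with $O(\log N)$ nonzero entries per column come arbitrarily close to these constants. Parts (b) and (c) identify the two constants of~\cite{VSCC} with the two ends of the general inequality (\ref{Ibounds}).

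\subsection{Equality Constraints and $\ell_1$ Minimization}

The program (\ref{LP}) uses each measurement only as an upper bound. For the CC design, this does not affect the constant $1/I$.

\begin{theorem}\label{thm_eq}
Consider the CC design with $\gamma K\to\lambda\in(0,\infty]$. Each statement below holds whp, simultaneously for all $x\ge0$ with support $S$.
\begin{enumerate}
\item[(a)] If $\nu I(\alpha,\lambda)<1-\theta$, there is a $z\ge0$, $z\ne x$, with $Az=Ax$ and $\|z\|_1=\|x\|_1$.
\item[(b)] If $\nu\lambda e^{-\lambda}<1-\theta$, there is a $z\ge0$ with $Az=Ax$ and $\|z\|_1<\|x\|_1$.
\end{enumerate}
\end{theorem}
\pf See Appendix~\ref{app_eq}.\done

\rmk For $\lambda=\infty$, Theorem~\ref{thm_main} and part (a) locate the point at which the columns in $S$, and no others, lie on a common face of the convex hull of all columns. This is the counterpart, for stable random polytopes, of the weak neighborliness threshold of~\cite{DT}. By part (b), $\ell_1$ minimization needs at least $(e^\lambda/\lambda)K\log(N/K)$ measurements to leading order. When $\lambda=\infty$, no constant suffices.

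\section{Conclusion}

Heavy-tailed nonnegative designs admit exact and stable convex recovery once the $\ell_1$ norm is maximized. The threshold is determined by the law of a single measurement. For Compressed Counting it has a closed form in the dense case, and as $\alpha\to0$ it is the best possible among nonnegative i.i.d.\ designs. These results are asymptotic and concern a fixed support. The lower bounds apply to the linear programs studied here, and do not restrict nonconvex decoders or designs with dependent entries.

\appendix

\section{Proof of Lemma~\ref{lem_reg}}\label{app_reg}

Since $\min(v,1)\le2(1-e^{-v})$ for $v\ge0$,
\begin{align}\label{tails}
K\,\Pr(a>\delta)\le2\psi_N(1/\delta),\qquad K\,\E[a;\,a\le\delta]\le2\delta\psi_N(1/\delta).
\end{align}
Since $e^v-1\le e(1-e^{-v})$ on $[0,1]$,
\begin{align}\label{mgf}
\E\exp\big((a/\delta)1\{a\le\delta\}\big)\le\exp\big(e\psi_N(1/\delta)/K\big).
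\end{align}
So (a) fails for a given $i$ with probability at most $\exp\{L(e\psi_N(1/\delta)-\xi/\delta)\}$. Because $\psi(t)=o(t)$, this is at most $N^{-2}$ for small $\delta$ and large $N$. A union bound proves (a).

By (\ref{tails}), $\Pr(a>\delta)\le b/K$ for a constant $b$. Part (b) follows from the binomial Chernoff bound.

For (c), let $|V|=m$ and $q=bm/K\le1$. Let $X_j$ count the $i\in V$ with $a_{ij}>\delta$. The left side of (c) is $\sum_j(X_j-1)_+$. From $\Pr(X_j=k)\le q^k/k!$ we get
\begin{align}\notag
\E q^{-(X_j-1)_+}\le1+\sum_{k\ge2}\frac q{k!}\le e^q .
\end{align}
Thus $V$ violates (c) with probability at most $(e^bq^\xi)^{Lm}$. There are at most $N^m\le e^{2Lm/\nu}$ sets of size $m$. Choose $\kappa$ so that $e^{b+2/\nu}(b\kappa)^\xi\le1/2$. The total failure probability is then at most $\sum_{m\ge1}2^{-Lm}=o(1)$.\done

\section{Proof of Lemma~\ref{lem_cert}}\label{app_cert}

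Let $f(y)=\chi(y)\min(t^*(y),B)$, where $t^*(0)=\infty$ and $\chi$ is a continuous, compactly supported cutoff on $[0,\infty)$ with values in $[0,1]$. As $B\uparrow\infty$ and $\chi\uparrow1$, concavity shows that the nonnegative quantity $\psi(f(y))-yf(y)$ increases to $\psi^*(y)$. We can therefore fix $f$ and $\epsilon>0$ so that
\begin{align}\label{margin}
\nu(\mu-\tau_0-6\epsilon)>1-\theta,\qquad\text{where }\ \mu=\E\psi(f(Y)),\quad\tau_0=\E[Yf(Y)].
\end{align}
Set $\tau=\tau_0+2\epsilon$.

\medskip\noindent{\em Columns in $T$.} Draw auxiliary independent columns $a_k'$, $k\in S$. Given $T$, let $\tilde a_k=a_k$ for $k\in T$ and $\tilde a_k=a'_k$ for $k\in S\setminus T$. Define
\begin{align}\notag
w^T_j=f\Big(\sum_{k\in S}\tilde a_{kj}\Big).
\end{align}
The vector $w^T$ is independent of all columns $a_i$ with $i\notin T$, including those in $S\setminus T$.

For $V\subseteq S$, the quantity $\sum_{k\in V}\langle w^T,\tilde a_k\rangle$ is a sum of $M$ independent terms in $[0,\sup_y yf(y)]$. By exchangeability its mean is $|V|L(\tau_0+o(1))$. By Hoeffding's inequality, a deviation of $ML^{-1/3}$ has probability at most $\exp(-cKL^{1/3})$. This allows a union bound over the $4^K$ pairs $(T,V)$. The same argument applies to $\sum_j\psi_N(w_j^T)$. So whp, uniformly in $T$ and $V$,
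\begin{align}\label{hoeff}
\sum_{k\in V}\langle w^T,\tilde a_k\rangle\le|V|L\tau_0+o(M),\qquad\sum_j\psi_N(w_j^T)\ge(\mu-\epsilon)M .
\end{align}
In particular, the set $V_T=\{k\in T:\langle w^T,a_k\rangle>(\tau_0+\epsilon)L\}$ has size $o(K)$.

Apply Lemma~\ref{lem_reg} with $\xi=\epsilon/B$. By part (b), $R_T=\Gamma_\delta(V_T)$ has size $o(M)$. Let $w$ be $w^T$ with its entries on $R\cup R_T$ set to zero. For $k\in V_T$, part (a) gives $\langle w,a_k\rangle\le\epsilon L$. For the other $k\in T$, the inner product can only have decreased. This proves (\ref{certT}).

\medskip\noindent{\em Columns outside $T$.} Fix $T$ and a deterministic set $R'$ of at most $2\rho M$ measurements. Let $w'$ be $w^T$ with its entries on $R'$ set to zero. Condition on a value of $w^T$ that satisfies the second inequality in (\ref{hoeff}). If $\rho$ is small, then $\sum_j\psi_N(w_j')\ge(\mu-2\epsilon)M$. Independently for each $i\notin T$,
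\begin{align}\notag
\Pr\big(\langle w',a_i\rangle<(\tau+\epsilon)L\big)\le e^{(\tau_0+3\epsilon)L}\prod_j\Big(1-\frac{\psi_N(w_j')}K\Big)\le e^{-(\mu-\tau_0-5\epsilon)L}\le\frac KNe^{-\epsilon L},
\end{align}
where the last step uses (\ref{margin}). The probability that more than $\kappa K$ of these events occur is at most
\begin{align}\notag
\left(e^{1-\epsilon L}/\kappa\right)^{\kappa K}=e^{-\epsilon\kappa M+O(K)}.
\end{align}
There are at most $2^K(e/2\rho)^{2\rho M}$ pairs $(T,R')$. For small enough $\rho$, a union bound covers all of them, and so covers $R'=R\cup R_T$. This proves (\ref{certout}).\done

\section{Proof of Lemma~\ref{lem_small}}\label{app_small}

\noindent{\em Every column has many useful measurements.} By (\ref{tails}), for all $t,\delta>0$,
\begin{align}\notag
K\,\Pr(a>\delta)\ge\psi_N(t)-2t\delta\psi_N(1/\delta).
\end{align}
Let $N\to\infty$, then $\delta\to0$, and then $t\to\infty$. The right side tends to $\lambda$. Now define
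\begin{align}\notag
\mathcal D_i=\Big\{j:\ a_{ij}>\delta,\quad\sum_{k\in S,\,k\ne i}a_{kj}\le H,\quad\sum_{k\notin S,\,k\ne i}x_ka_{kj}\le H\sigma\Big\}.
\end{align}
The last two conditions are independent of the first. By (D) and (\ref{tight}), they hold with probability close to one when $H$ is large. So we can fix $\delta$, $H$ and a finite $\lambda'>1/\nu$ such that $\Pr(j\in\mathcal D_i)\ge\lambda'/K$ for all $i$ and large $N$. These events are independent over $j$. Hence
\begin{align}\notag
\Pr(|\mathcal D_i|<cL)\le\exp\{tcL-\lambda'L(1-e^{-t})\},
\end{align}
which is $o(1/N)$ if $t$ is large and $c>0$ is then small. Thus whp $|\mathcal D_i|\ge cL$ for all $i$.

\medskip\noindent{\em Level sets.} Put $\Lambda=4H/(\delta\eta)$ and $\xi=\min\{c/(2+2\Lambda),\ c\delta\eta/8\}$. Apply Lemma~\ref{lem_reg} with this $\xi$ and a level $\delta'\le\delta$, obtaining a constant $\kappa'$ in part (c). Set $\kappa=\kappa'/(1+\Lambda)$. Define
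\begin{align}\notag
d_j=\sum_ku_ka_{kj}1\{a_{kj}\le\delta'\}+H\sigma+\zeta_j .
\end{align}
By part (a), $\sum_jd_j\le\xi L\|u\|_1+MH\sigma+\|\zeta\|_1$. For $t>0$, let
\begin{align}\notag
P_t=\{i\in\mathcal E:h_i>t\},\qquad T_t=\{k:u_k>t\delta/(2H)\},\qquad J_t=\{j:d_j>t\delta/2\}.
\end{align}
The sets $P_t$ and $T_t$ are disjoint. Suppose $i\in P_t$ and $j\in\mathcal D_i\setminus\Gamma_{\delta'}(T_t)$. Then
\begin{align}\notag
t\delta<h_ia_{ij}\le(Ah^-)_j+\zeta_j\le\frac{t\delta}{2H}\cdot H+\sum_{k\in T_t}u_ka_{kj}+H\sigma+\zeta_j\le\frac{t\delta}2+d_j,
\end{align}
so $j\in J_t$.

We claim that
\begin{align}\label{level}
|P_t|\le\frac{|T_t|}\Lambda+\frac{2|J_t|}{cL}.
\end{align}
We may assume $|T_t|\le\Lambda|P_t|$. Then $V=P_t\cup T_t$ has at most $(1+\Lambda)|P_t|\le\kappa'K$ elements. Let $X_j$ count the $i\in V$ with $a_{ij}>\delta'$. A measurement $j$ belongs to at most $X_j$ of the sets $\mathcal D_i$, $i\in P_t$. If it belongs to one of them and $j\notin J_t$, then $j\in\Gamma_{\delta'}(T_t)$, so it belongs to at most $X_j-1$ of them. By part (c),
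\begin{align}\notag
cL|P_t|\le\sum_j(X_j-1)_++|J_t|\le\xi L(1+\Lambda)|P_t|+|J_t|\le\frac{cL}2|P_t|+|J_t|.
\end{align}
This proves (\ref{level}). Integrating over $t>0$ gives
\begin{align}\notag
\sum_{i\in\mathcal E}h_i^+\le\frac{2H}{\delta\Lambda}\|u\|_1+\frac4{c\delta L}\sum_jd_j\le\eta\|u\|_1+\frac4{c\delta}\left(HK\sigma+\|\zeta\|_1/L\right),
\end{align}
as required.\done

\section{Proof of Lemma~\ref{lem_hull}}\label{app_hull}

Let $Q$ be the law on $(0,1)^M$ with density $\Phi=\prod_j\phi_j$. Put $\Lambda=N^{1-\theta-\epsilon/2}$ and $\mathcal B=\{\Phi>\Lambda\}$. Each $\int\phi_l^{1+\beta}$ is at least one. So by Markov's inequality, (i) and (ii),
\begin{align}\label{bad}
Q(\mathcal B\mid\text{coordinate }j)\le\Big(\frac{\sup\phi_j}\Lambda\Big)^\beta\prod_{l\ne j}\int\phi_l^{1+\beta}\le N^{-\beta\epsilon/2+o(1)}=:\rho .
\end{align}
The set $\{\Phi>0\}$ has volume at least $(1-\rho)/\Lambda$, so whp it contains a sample point. We use only the sample points in this set. Almost surely they match $b_j$ in every coordinate with $\sigma_j=0$. For the remaining coordinates put $X_j=\sqrt K(g_j-b_j)/\sigma_j$. Under $Q$ these variables are independent and centered, with
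\begin{align}\label{Xmom}
\E_QX_j^2=K,\qquad\E_Q|X_j|^q\le N^{o(1)}K^{q-1}.
\end{align}
By the separation theorem, it suffices to show that whp every $w$ with $\|w\|_1=1$ has $\langle w,X(U_i)\rangle>0$ for some $i$ with $\Phi(U_i)>0$.

\medskip\noindent{\em Step 1: a lower bound in expectation.} Let $V_j=w_jX_j$ and $V=\sum_jV_j$. Following Klass~\cite{Klass}, define $\ell>0$ by
\begin{align}\label{klass}
\sum_j\E_Q\min\left(V_j^2/\ell^2,\ |V_j|/\ell\right)=1 .
\end{align}

We first bound $\ell$ from below. By (\ref{Xmom}) with $q=4$, there is an $\omega=N^{o(1)}$ with $\omega\ge2L$ and $\E_Q[X_j^2;|X_j|\le\omega K]\ge K/2$. Suppose $\ell\le1$. If $|w_j|\ge1/(2M)$ and $|X_j|\le\omega K$, then both terms of the minimum are at least $|w_j|X_j^2/(\omega K\ell)$. The indices with $|w_j|\ge1/(2M)$ carry at least half of $\|w\|_1$. So (\ref{klass}) gives $\ell\ge1/(4\omega)$, which is also true if $\ell>1$.

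Next we show that $\E_Q|V|\ge c\ell$ for an absolute constant $c>0$. By the Marcinkiewicz--Zygmund inequality, it suffices to bound $\E_Q(\sum_jV_j^2)^{1/2}$ from below. By (\ref{klass}), one of two cases occurs.
\begin{itemize}
\item The sum $\sum_jV_j^21\{|V_j|\le\ell\}$ has mean at least $\ell^2/2$. Its variance is at most $\ell^4$, so the Paley--Zygmund inequality gives the claim.
\item We have $\sum_j\E_Q[|V_j|;|V_j|>\ell]\ge\ell/2$. The number $m$ of indices with $|V_j|>\ell$ has mean at most one, and $\max_j|V_j|\ge\sum_{j:|V_j|>\ell}|V_j|/m$. Condition on $V_j$ in the $j$-th term and apply Jensen's inequality to $1/m$. This gives $\E_Q\max_j|V_j|\ge\ell/4$.
\end{itemize}

Finally, write $V=V'+V''$, where $V''$ is the sum of the centered variables $V_j1\{|V_j|>\ell\}$. Then $\E_QV'^2\le\ell^2$, so $\E_Q[|V'|;\mathcal B]\le\ell\sqrt\rho$. By (\ref{bad}) and (\ref{klass}), $\E_Q[|V''|;\mathcal B]\le2\ell\rho$. Since $V$ is centered, we obtain, uniformly in $w$,
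\begin{align}\label{population}
\E_Q[V_+;\mathcal B^c]\ge(c/2-o(1))\,\ell\ge N^{-o(1)} .
\end{align}

\noindent{\em Step 2: passing to the sample.} Let $Z_i=\Phi(U_i)1\{U_i\notin\mathcal B\}X(U_i)$. The left side of (\ref{population}) equals $\E\langle w,Z_1\rangle_+$. Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle~\cite[Chapter 4]{LT} give
\begin{align}\label{process}
\E\sup_{\|w\|_1\le1}\Big\{\E\langle w,Z_1\rangle_+-\frac1n\sum_i\langle w,Z_i\rangle_+\Big\}\le2\,\E\max_j\Big|\frac1n\sum_i\varepsilon_iZ_{ij}\Big| .
\end{align}
By (\ref{Xmom}), $\E|Z_{ij}|^q\le N^{o(1)}(\Lambda K)^{q-1}$. Also $\Lambda K/n\le N^{-\epsilon/2+o(1)}$. Rosenthal's inequality therefore gives
\begin{align}\notag
\E\Big|\frac1n\sum_i\varepsilon_iZ_{ij}\Big|^q\le N^{o(1)}\left[(\Lambda K/n)^{q/2}+(\Lambda K/n)^{q-1}\right]\le N^{-q\epsilon/4+o(1)} .
\end{align}
So (\ref{process}) is at most $M^{1/q}N^{-\epsilon/4+o(1)}$, which is below $N^{-\epsilon/5}$ for a large fixed $q$. The supremum is nonnegative, so by Markov's inequality it is whp smaller than the bound in (\ref{population}). On that event, $\sum_i\langle w,Z_i\rangle_+>0$ whenever $\|w\|_1=1$.\done

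\section{Proof of Failure in Theorems~\ref{thm_main} and~\ref{thm_best}}\label{app_lower}

If $\nu\lambda<1$, then $N(1-\gamma)^M\to\infty$. So whp some column is zero and (\ref{LP}) is unbounded. In the remaining cases we find a nonempty $S'\subseteq S$ and a vector $z\ge0$, supported outside $S$, with
\begin{align}\label{swap}
Az\le A1_{S'},\qquad\|z\|_1=|S'| .
\end{align}
If $x$ has support $S$ and $t>0$ is small, then $x+t(z-1_{S'})$ is another feasible point with the same norm. So (\ref{LP}) fails. Steps 1--3 below do not use (D).

\medskip\noindent{\em Step 1: the target.} Write $a_{ij}=F^{-1}(U_{ij})$, where the $U_{ij}$ are independent and uniform and $F^{-1}$ is the quantile function of an entry. Put
\begin{align}\notag
p=\frac1{M\log N},\qquad g(u)=F^{-1}(\max(u,2p)),\qquad S'=\{k\in S:U_{kj}>2p\text{ for all }j\}.
\end{align}
Each $k\in S$ is excluded with probability at most $2/\log N$. So whp $K'=|S'|=(1-o(1))K$. Condition on such an $S'$. The sums $Y_j=\sum_{k\in S'}a_{kj}$ are then i.i.d.

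Let $\tilde U_1,\dots,\tilde U_{K'}$ be fresh uniform variables. Given $Y_j$, let $v_j$ be the probability of the event
\begin{align}\label{event}
g(\tilde U_1)+\dots+g(\tilde U_{K'})\le Y_j .
\end{align}
Since $Y_j$ stochastically dominates the left side, $\Pr(v_j\le v)\le v$ for all $v$. If $\lambda<\infty$, we also have $v_j\ge(1-\gamma)^{K'}\ge e^{-\lambda}-o(1)$.

\medskip\noindent{\em Step 2: a reweighting for an arbitrary law.} Let $\phi_j^0$ be the density of $\tilde U_1$ conditional on (\ref{event}). It is nonincreasing and at most $1/v_j$. By symmetry, and by subadditivity of entropy,
\begin{align}\label{meanent}
\int g\phi_j^0\le\frac{Y_j}{K'},\qquad\int\left(\phi_j^0\log\phi_j^0-\phi_j^0+1\right)\le\frac{\log(1/v_j)}{K'} .
\end{align}
Fix $0<\beta<1/4$. Comparing second derivatives shows that, for $0\le r\le1/v_j$,
\begin{align}\notag
r^{1+\beta}-1-(1+\beta)(r-1)\le\beta(1+\beta)v_j^{-\beta}(r\log r-r+1).
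\end{align}
We define the {\em cost} of measurement $j$ and bound it by
\begin{align}\label{cost}
c_j:=\frac{K'}\beta\log\int(\phi_j^0)^{1+\beta}\le(1+\beta)v_j^{-\beta}\log(1/v_j).
\end{align}
The right side has a bounded second moment.

Let $m_j=\int\phi_j^01\{\phi_j^0>\log N\}$. Since $r\log r-r+1\ge r$ for $r\ge e^2$, we get from (\ref{meanent}) that $m_j\le1\{v_j<1/\log N\}\log(1/v_j)/K'$. Thus $\E\sum_jm_j=O(\log\log N)$. Also $\min_jv_j\ge1/N$ whp. So whp
\begin{align}\label{mj}
\max_jm_j\le\frac{2\log N}K,\qquad\sum_jm_j\le(\log N)^{1/4}.
\end{align}

\noindent{\em Step 3: applying Lemma~\ref{lem_hull}.} We show that (\ref{swap}) holds whp if, for some fixed $\epsilon>0$,
\begin{align}\label{budget}
\frac\nu M\sum_jc_j\le1-\theta-2\epsilon .
\end{align}
Besides (\ref{budget}), we use only the monotonicity of $\phi_j^0$, the first inequality in (\ref{meanent}), and (\ref{mj}).

Define $u_j$ by $\int_{u_j}^1\phi_j^0=p$. The set $\Omega_j=(0,2p]\cup\{\phi_j^0>\log N\}$ is an initial interval. Its $\phi_j^0$-mass $q_j$ satisfies $2p\le q_j\le2p\log N+m_j$. In particular, $\Omega_j$ lies to the left of $u_j$. Move the mass above $u_j$ to $(0,p]$, and move the mass of $\Omega_j$ to $(p,2p]$:
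\begin{align}\notag
\phi_j=\begin{cases}1&\text{on }(0,p],\\ q_j/p&\text{on }(p,2p],\\ \phi_j^0&\text{on }(0,u_j]\setminus\Omega_j,\\0&\text{elsewhere,}\end{cases}
\qquad\qquad
g_j=\begin{cases}g(u_j)&\text{on }(0,p],\\ g&\text{elsewhere.}\end{cases}
\end{align}
Then $g_j\ge F^{-1}$ everywhere. Neither move raises the mean, so $b_j=\int g_j\phi_j\le Y_j/K'$. We check the three hypotheses of Lemma~\ref{lem_hull}.
\begin{enumerate}
\item[(i)] By (\ref{mj}), $\sup\phi_j=O(\log^3N)$.
\item[(ii)] We have $\log\int\phi_j^{1+\beta}\le\beta c_j/K'+p+q_j(q_j/p)^\beta$. Summed over $j$, the last two terms give $O((\log N)^{1/4+3\beta})=o(\log N)$. Now use (\ref{budget}).
\item[(iii)] Under $\phi_j$, the function $g_j$ lies between $g(2p)$ and $g(u_j)$, and takes each of these values with probability at least $p$. Hence $|g_j-b_j|\le\sigma_j/\sqrt p$ almost surely, and $\int|g_j-b_j|^q\phi_j\le p^{1-q/2}\sigma_j^q$.
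\end{enumerate}
Apply the lemma to the columns outside $S$, conditionally on those in $S$. Multiplying the resulting convex weights by $K'$ gives (\ref{swap}).

\medskip\noindent{\em Step 4: Theorem~\ref{thm_best}.} Let $W\sim\exp(1)$ and $W_\lambda=\min(W,\lambda)$. By Step 1, (\ref{cost}) and Chebyshev's inequality, whp
\begin{align}\notag
\frac1M\sum_jc_j\le(1+\beta)\,\E\left[W_\lambda e^{\beta W_\lambda}\right]+o(1).
\end{align}
As $\beta\to0$, the main term tends to $1-e^{-\lambda}$. So if $\nu(1-e^{-\lambda})<1-\theta$, then (\ref{budget}) holds whp for small $\beta$ and $\epsilon$.

\medskip\noindent{\em Step 5: Theorem~\ref{thm_main}.} Assume (D) and $\nu I<1-\theta$. Since $Kp\to0$ and $K'/K\to1$, both sides of (\ref{event}) converge in law to $Y$. Hence $\Psi_N(t)=-K'\log\int e^{-tg}$ and its derivative converge to $\psi$ and $\psi'$, uniformly on compact subsets of $(0,\infty)$.

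Fix $\eta>0$ and a continuity point $y_0>0$ of the law of $Y$. If $Y_j\le y_0$, keep the density from Step 2. If $Y_j>y_0$, replace it by
\begin{align}\notag
\phi_j^0=e^{-t_jg}\Big/\int e^{-t_jg},\qquad t_j=t^*(Y_j)+\eta .
\end{align}
The $t_j$ lie in a fixed compact subset of $(0,\infty)$. So these densities are nonincreasing and at most $2$, and (\ref{mj}) remains true. By strict concavity, $Y_j-\psi'(t_j)\ge\psi'(t_j-\eta/2)-\psi'(t_j)$ is bounded below by a positive constant. Thus $K'\int g\phi_j^0=\Psi_N'(t_j)\le Y_j$ for large $N$, and Step 3 still applies.

The new cost is $c_j=D_\beta(t_j)+o(1)$, where
\begin{align}\label{Dbeta}
D_\beta(t)=\frac{(1+\beta)\psi(t)-\psi((1+\beta)t)}\beta\in[0,\psi(t)],\qquad\lim_{\beta\to0}D_\beta(t)=\psi(t)-t\psi'(t).
\end{align}
The contribution of these measurements to $M^{-1}\sum_jc_j$ converges in probability to $\E[D_\beta(t^*(Y)+\eta);\,Y>y_0]$. As $\beta\to0$ and then $\eta\to0$, this tends to $\E[\psi^*(Y);Y>y_0]$ by bounded convergence.

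For the measurements with $Y_j\le y_0$ we use (\ref{cost}). If $\lambda<\infty$, they contribute at most $(1+\beta)\lambda e^{\beta\lambda}\Pr(Y\le y_0)+o(1)$ whp. If $\lambda=\infty$, the Cauchy--Schwarz inequality bounds their contribution by $C\,\Pr(Y\le y_0)^{1/2}+o(1)$. In both cases the bound tends to $\E[\psi^*(Y);Y=0]$ as $\beta,y_0\to0$.

So we can choose $y_0$, $\eta$ and $\beta$ such that whp the average cost exceeds $I$ by as little as we like. This gives (\ref{budget}).\done

\section{Proof of Lemma~\ref{lem_const}}\label{app_const}

(a) For $\lambda=\infty$, maximizing $t^\alpha-ty$ gives $\psi^*(y)=(1-\alpha)(\alpha/y)^q$ with $q=\alpha/(1-\alpha)$. Since $q/\alpha=q+1$,
\begin{align}\notag
\E Y^{-q}=\frac1{\Gamma(q)}\int_0^\infty t^{q-1}e^{-t^\alpha}dt=\frac{\Gamma(q/\alpha)}{\alpha\Gamma(q)}=\frac1{1-\alpha}.
\end{align}
Hence $I(\alpha,\infty)=\alpha^q$. As $\lambda\uparrow\infty$, $\psi(t)$ increases to $t^\alpha$. So $Y$ converges in law, and by Dini's theorem $\psi^*$ converges locally uniformly on $(0,\infty)$. The variables $\psi^*(Y)$ are stochastically dominated by an $\exp(1)$ variable, so their means converge.

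\medskip\noindent(b) Write $\psi(t)=\varphi(t^\alpha)$, where $\varphi(v)=\lambda(1-e^{-v/\lambda})$, and let $Z=Y^{-\alpha}\in(0,\infty]$. Then $\E\exp(-(v/Z)^{1/\alpha})=e^{-\varphi(v)}$. As $\alpha\to0$, the integrand tends to $1\{Z>v\}$ uniformly outside any neighborhood of $Z=v$. Since $\varphi$ is continuous, $\Pr(Z>v)\to e^{-\varphi(v)}$. So $\varphi(Z)$ converges in law to $\min(W,\lambda)$, where $W\sim\exp(1)$. Taking $t^\alpha=(1-\eta)Z$ and using concavity,
\begin{align}\notag
\psi^*(Y)\ge(1-\eta)\varphi(Z)-(1-\eta)^{1/\alpha}.
\end{align}
This also holds when $Y=0$. By Fatou's lemma, $\liminf I\ge(1-\eta)(1-e^{-\lambda})$ for every $\eta\in(0,1)$. The matching upper bound is (\ref{Ibounds}).

\medskip\noindent(c) As $\alpha\to1$, $\psi\to\varphi$ uniformly on $[0,\infty)$. So $\psi^*$ converges uniformly to the bounded continuous function $\sup_{t\ge0}\{\varphi(t)-ty\}$. This function equals $\lambda$ at $y=0$ and vanishes for $y\ge1$. Moreover, $\lambda Y$ converges in law to a Poisson($\lambda$) variable. When $\lambda\le1$, only the atom at zero contributes, which gives $\lambda e^{-\lambda}$.\done

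\section{Proof of Theorem~\ref{thm_eq}}\label{app_eq}

Let $J(c)=\E\psi^*(cY)$ for $c\ge1$. Then $J(1)=I$, and $J(c)\to\lambda e^{-\lambda}$ as $c\to\infty$ by dominated convergence. Suppose $\nu J(c)<1-\theta$. We show that whp there are a nonempty $S'\subseteq S$ and a vector $z'\ge0$, supported outside $S$, with
\begin{align}\label{swapeq}
Az'=A1_{S'},\qquad\|z'\|_1=|S'|/c .
\end{align}
Both parts then follow by taking $z=x+t(z'-1_{S'})$ with $t>0$ small. Use $c=1$ for (a), and a large $c$ for (b).

\medskip\noindent{\em The target.} Let $H=L^{2/\alpha}$, and let $S'$ consist of the $k\in S$ whose entries are all at most $H$. By (\ref{laplace}) and (\ref{tails}), $\Pr(a>H)\le2/(KL^2)$. So whp $K'=|S'|=(1-o(1))K$. Condition on such an $S'$.

The sums $Y_j=\sum_{k\in S'}a_{kj}$ are i.i.d. Each is a sum of $K'$ entries, conditioned on an event of probability $1-o(1)$. In particular, $Y_j$ converges in law to $Y$ and $\Pr(Y_j=0)\to e^{-\lambda}$. By (\ref{mgf}), $\E e^{Y_j/H}=O(1)$.

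By stability, the unconditioned sum has the law of $(X/\gamma K)^{1/\alpha}s$, where $X\sim Binomial(K',\gamma)$ is independent of $s$. All negative moments of $s$ are finite. For every integer $q\ge1$,
\begin{align}\notag
\E[X^{-q};X>0]\le(q+1)!\ \E\frac1{(X+1)\cdots(X+q)}\le\frac{(q+1)!}{(\gamma K')^q}.
\end{align}
Therefore
\begin{align}\label{negmom}
\E[Y_j^{-q};Y_j>0]=O(1)\qquad\text{for every fixed }q>0 .
\end{align}
A union bound now shows that whp every nonzero $Y_j$ lies between $N^{-o(1)}$ and $N^{o(1)}$.

\medskip\noindent{\em The reweighting.} Let $\Psi_N(t)=-K\log\E e^{-ta}$. By (\ref{laplace}),
\begin{align}\label{deriv}
\Psi_N(t)\le t^\alpha,\qquad\alpha t^{\alpha-1}e^{-t^\alpha/(\gamma K)}\le\Psi_N'(t)\le\alpha t^{\alpha-1}.
\end{align}
If $Y_j>0$, define $t_j$ by $\Psi_N'(t_j)=cKY_j/K'$. Then (\ref{deriv}) gives
\begin{align}\notag
N^{-o(1)}\le t_j\le Y_j^{-1/(1-\alpha)}\le N^{o(1)} .
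\end{align}
Take $g_j=F^{-1}$, and let $\phi_j$ be proportional to $e^{-t_jF^{-1}}$. If $Y_j=0$, let $\phi_j$ be uniform on $\{F^{-1}=0\}$. When $\gamma>1/2$, whp there is no such $j$. In both cases the mean is exactly $b_j=cY_j/K'$. So Lemma~\ref{lem_hull}, applied to the columns outside $S$, gives (\ref{swapeq}) once its hypotheses are checked.

\medskip\noindent(i) Since $\E e^{-t_ja}\ge e^{-t_j^\alpha/K}=1-o(1)$, all the densities are at most $2$.

\medskip\noindent(iii) Only the case $Y_j>0$ needs an argument. From $v^qe^{-v}\le C_q(1-e^{-v})$ we get $\int g_j^q\phi_j\le2C_qt_j^{\alpha-q}/K\le N^{o(1)}/K$. Differentiating (\ref{laplace}) twice shows that $\E[a^2e^{-ta}]\ge(1-\alpha)t^{-1}\E[ae^{-ta}]$. So $\int g_j^2\phi_j\ge(1-\alpha)b_j/t_j\ge N^{-o(1)}/K$. As $b_j^2\le N^{o(1)}/K^2$, it follows that $\sigma_j^2\ge N^{-o(1)}/K$. This proves (iii).

\medskip\noindent(ii) Let $c_j=(K/\beta)\log\int\phi_j^{1+\beta}$. If $Y_j>0$, then
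\begin{align}\notag
c_j=\frac{(1+\beta)\Psi_N(t_j)-\Psi_N((1+\beta)t_j)}\beta\le t_j^\alpha\le Y_j^{-\alpha/(1-\alpha)} .
\end{align}
By (\ref{negmom}), these terms have bounded second moments. So their contribution to $M^{-1}\sum_jc_j$ converges in probability to $\E[D_\beta(t^*(cY));Y>0]$, with $D_\beta$ as in (\ref{Dbeta}). As $\beta\to0$, this tends to $\E[\psi^*(cY);Y>0]$ by dominated convergence.

If $Y_j=0$, then $c_j=-K\log(1-\gamma)$. This case has probability $(1+o(1))(1-\gamma)^{K'}$. Its contribution therefore converges in probability to $\lambda e^{-\lambda}$, also when $\lambda=\infty$.

For small $\beta$, the average cost is thus whp as close to $J(c)$ as we like. Since $\nu J(c)<1-\theta$, this proves (ii).\done

\end{document}
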